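# A Short Proof of the Restricted Isometry Property for Subspace Projection Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Gu proved that $O(s(N-s))$ Gaussian measurements nearly preserve all distances between projection matrices of rank $s$ in $\mathbb{R}^{N\times N}$. We give a short, self-contained proof of their theorem, including its numerical constants. A normalized difference of two projection matrices is a product of two factors that range over a convex body, and the distortion is a quartic polynomial in these factors. A quartic that is large at one point of a convex body is large on a shrunken copy of that body. The theorem then follows from Fubini's theorem and the chi-square tail bound. No covering net, chaining, singular value decomposition, or Gaussian comparison inequality is used.

**Index Terms:** Subspace projection matrix, matrix sensing, restricted isometry property, polynomial inequality, convex body

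## I. Introduction

A structured signal can be recovered stably from a few linear measurements if these nearly preserve the distances between all signals with that structure. This condition, the restricted isometry property (RIP), is known for random measurements of low rank matrices [2], [3] and of low dimensional manifolds [4], [5].

The orthogonal projections onto $s$ dimensional subspaces of $\mathbb{R}^N$ fit both models, since they have rank $s$ and form a manifold of dimension $s(N-s)$. Shen and Gu took the manifold point of view. In [6] they obtained the RIP from $O(s(N-s)\log N)$ random orthonormal measurements. Their main theorem in [1], Theorem 1 there, shows that $O(s(N-s))$ Gaussian measurements suffice. That theorem is the subject of this paper. The results of [1] on completion and on gradient descent are not considered.

### A. Motivation

For one fixed matrix, the RIP is a chi-square estimate. The difficulty is to treat all pairs of projection matrices at once, and we know of three earlier ways to do so.

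The proof in [1] combines the condition number of the manifold [6], Szarek's covering numbers for the Grassmann manifold [7], and the multiscale nets of chords and the chaining estimates of [5].

A simpler route is to regard a difference of projection matrices as a low rank matrix, as is done for example in [8], and to run the argument of Candès and Plan [3, Theorem 2.3], surveyed in [9, Section 4.1]. This is the simplest earlier proof from first principles that we know. It covers the three factors of the singular value decomposition by nets, assembles a net of low rank matrices, and takes a union bound. It then extends the estimate from the net to the whole set. In this last step the approximation error has twice the permitted rank and has to be split.

The third route is to estimate a Gaussian width and apply Gordon's theorem [10]. It gives good constants, but the uniform estimate is then supplied by Gaussian comparison and concentration theorems, which need their own proofs.

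Our aim is a proof in which the passage from one matrix to all matrices takes a few lines and quotes no such theorem.

### B. Problem formulation

For integers $N>s>0$, let $\mathcal{P}_{N,s}$ be the set of orthogonal projection matrices of rank $s$ in $\mathbb{R}^{N\times N}$, and put $d=s(N-s)$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. The measurement map $\mathcal{A}:\mathbb{R}^{N\times N}\to\mathbb{R}^M$ is

$$[\mathcal{A}(\mathbf{Z})]_j=\operatorname{trace}(\mathbf{A}_j^{\mathsf T}\mathbf{Z}),\qquad j=1,\dots,M, \tag{1}$$

where all entries of $\mathbf{A}_1,\dots,\mathbf{A}_M$ are independent $\mathcal{N}(0,1/M)$ variables. The property to be established is

$$1-\epsilon\le\frac{\|\mathcal{A}(\mathbf{P}-\mathbf{Q})\|_2}{\|\mathbf{P}-\mathbf{Q}\|_F}\le1+\epsilon\quad\text{for all distinct }\mathbf{P},\mathbf{Q}\in\mathcal{P}_{N,s}. \tag{2}$$

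### C. Contribution and paper organization

We show that a single violation of (2) forces a large distortion on at least a fraction $e^{-O(d)}$ of a fixed convex body. By Fubini's theorem, the expected fraction with large distortion is at most $2e^{-M\epsilon^2/6}$. Comparing the two quantities proves the theorem.

Two ideas in this argument have precedents. Zhang and Kileel [11] also treat the distortion as a polynomial. They control it by a union bound over a finite norming set of an algebraic variety, whose size is estimated through Hilbert functions. Their result is much more general, but it has a term $n\log n$ in dimension $n$ and so does not give the theorem of [1].

The fact that a polynomial is nearly maximal on a substantial part of a convex body is classical. Our Lemma 2 is a weak form of the Remez-type inequality of Brudnyi and Ganzburg [12]. Its proof is the standard shrinking argument used for Nikol'skii inequalities; see [13] for that subject. Our contribution is to apply this fact to a convex set of matrix factors, where it replaces the whole covering argument. We have not seen this proof of the RIP elsewhere.

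Section II proves the two lemmas that we need. Section III states the theorem and compares the proofs, and Section IV concludes. The theorem is proved in Appendix A.

## II. Preliminary

### A. Concentration for a fixed matrix

The first lemma is the standard chi-square bound; see for instance [3, (2.3)].

**Lemma 1.** *If $\|\mathbf{Z}\|_F\le1$ and $0<\epsilon\le1/2$, then*

$$\mathbb{P}\left\{\left|\|\mathcal{A}(\mathbf{Z})\|_2^2-\|\mathbf{Z}\|_F^2\right|>\epsilon\right\}\le2e^{-M\epsilon^2/6}.$$

*Proof.* The variable $\|\mathcal{A}(\mathbf{Z})\|_2^2$ has the law of $\|\mathbf{Z}\|_F^2\,\xi/M$, where $\xi$ is chi-square with $M$ degrees of freedom. The probability is therefore at most $\mathbb{P}\{|\xi/M-1|>\epsilon\}$.

Recall that $\mathbb{E}e^{\lambda\xi}=(1-2\lambda)^{-M/2}$ for $\lambda<1/2$. Take $u=\epsilon$ for the upper tail and $u=-\epsilon$ for the lower tail. Chernoff's bound with $\lambda=u/(2+2u)$ shows that the tail is at most $\exp\big(\frac M2(\log(1+u)-u)\big)$. Finally, $\log(1+u)-u\le-u^2/2+u^3/3\le-u^2/3$ for $|u|\le1/2$. □

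### B. Quartic polynomials on a convex body

Differentiation is a linear map on the five dimensional space of univariate real polynomials of degree at most four, so it is bounded in any norm. Fix a universal constant $L\ge1$ such that every polynomial $f$ in this space satisfies

$$\max_{[0,1]}|f'|\le L\max_{[0,1]}|f|. \tag{3}$$

A convex body is a compact convex set with nonempty interior.

**Lemma 2.** *Let $\mu$ be the uniform probability measure on a convex body $K\subset\mathbb{R}^n$. Let $p$ be a real polynomial of degree at most four, and put $m=\max_K|p|$. Then*

$$\mu\{x\in K:|p(x)|\ge2m/3\}\ge(3L)^{-n}.$$

*Proof.* Choose $x_0\in K$ with $|p(x_0)|=m$, and set $\eta=1/(3L)$. For $y\in K$, the polynomial $f(t)=p((1-t)x_0+ty)$ has degree at most four, and $|f|\le m$ on $[0,1]$ by convexity. By (3),

$$|f(\eta)|\ge|f(0)|-\eta Lm=2m/3.$$

Thus $|p|\ge2m/3$ on $(1-\eta)x_0+\eta K$, which is a subset of $K$ of measure $\eta^n$. □

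## III. Subspace Projection Matrix Sensing

### A. Restricted isometry property

**Theorem 1.** *Let $N>s>0$, and let $\mathcal{A}$ be the Gaussian map (1).*

*(a) For every $M\ge1$ and $0<\epsilon\le1/2$,*

$$\mathbb{P}\{(2)\text{ fails}\}\le2\,(3L)^{8s(N-s)}\,e^{-M\epsilon^2/6}. \tag{4}$$

*(b) Let $c_0=L^2$, $0<\epsilon<1/3$, and $0<\rho<1$. If*

$$M\ge18\epsilon^{-2}\max\left\{2s(N-s)\log\left(\frac{c_0}{\epsilon^2}\right),\ \log\left(\frac8\rho\right)\right\}, \tag{5}$$

*then (2) holds with probability greater than $1-\rho$.*

*Proof.* See Appendix A. □

Part (b) is Theorem 1 of [1]. The additional hypothesis $M<N^2$ made there is not needed.

**Remark 1.** The proof uses only the existence of $L$. A numerical value comes from A. A. Markov's inequality [14, Section 5.1], which states that a real polynomial $f$ of degree at most $\ell$ satisfies $\max_{[0,1]}|f'|\le2\ell^2\max_{[0,1]}|f|$. We may thus take $L=32$ and $c_0=1024$. The constant $c_0$ produced in [1, Appendix A] exceeds $4\cdot160^2$, so (b) also holds for that constant.

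**Remark 2.** With $L=32$ we have $8\log(3L)<37$. By (4), property (2) holds with probability at least $1-\rho$ as soon as

$$M\ge6\epsilon^{-2}\big(37\,s(N-s)+\log(2/\rho)\big).$$

The logarithmic dependence on $\epsilon$ in (5) is therefore unnecessary. This order of $M$ is not new, as it also follows from Gordon's theorem [10].

**Remark 3.** The recovery guarantees of [1, Section III] follow as they do there. Let $\mathbf{y}=\mathcal{A}(\mathbf{P}_0)+\mathbf{w}$ with $\mathbf{P}_0\in\mathcal{P}_{N,s}$, and let $\hat{\mathbf{P}}$ minimize $\|\mathcal{A}(\mathbf{P})-\mathbf{y}\|_2$ over $\mathcal{P}_{N,s}$. Under (2),

$$(1-\epsilon)\|\hat{\mathbf{P}}-\mathbf{P}_0\|_F\le\|\mathcal{A}(\hat{\mathbf{P}})-\mathbf{y}\|_2+\|\mathbf{w}\|_2\le2\|\mathbf{w}\|_2.$$

In particular, recovery is exact when $\mathbf{w}=\mathbf{0}$.

### B. Comparison with earlier proofs

None of the manifold geometry, covering estimates, or chaining in [1] is used. Our proof shares two steps with the route through [3], namely Lemma 1 and the bound on the rank of $\mathbf{P}-\mathbf{Q}$. The rest of that route is replaced by a factorization, Lemma 2, and one application of Fubini's theorem. There are three savings.

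1. Nothing is discretized. The packing estimates, the three nets, and their assembly give way to the identity $\operatorname{vol}(\eta K)=\eta^n\operatorname{vol}(K)$.
2. There is no approximation error to estimate or split. A segment in the set of factors never leaves the set of matrices of the given rank.
3. The upper and lower bounds in (2) are proved together. The distortion is compared with its own maximum, so the scale $\eta$ is independent of $\epsilon$.

The low rank RIP is not assumed at any point. Indeed, the argument reproves it: for any $1\le k\le N$, it gives $\big|\|\mathcal{A}(\mathbf{Z})\|_2-1\big|\le\epsilon$ for all $\mathbf{Z}$ of rank at most $k$ with $\|\mathbf{Z}\|_F=1$, except with probability at most $2(3L)^{2Nk}e^{-M\epsilon^2/6}$. As in [3], the distribution of $\mathcal{A}$ enters only through Lemma 1, so the proof applies to every random linear map satisfying that estimate.

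## IV. Conclusion

The RIP of subspace projection matrices under Gaussian measurements follows from a chi-square estimate and the boundedness of differentiation on univariate quartics. The two are connected by a convex set of matrix factors, on which one large value of the distortion forces a set of large values of known volume. This yields the theorem of Shen and Gu at full strength, with an explicit universal constant.

## Appendix A: Proof of Theorem 1

### A. A convex body of factors

Put $r=\min\{s,N-s\}$ and $k=2r\le N$, and define

$$K=\left\{(\mathbf{U},\mathbf{V})\in\mathbb{R}^{N\times k}\times\mathbb{R}^{k\times N}:\ \|\mathbf{U}\|\le1,\ \|\mathbf{V}\|_F\le1\right\}.$$

This product of two unit balls is a convex body, and $\|\mathbf{U}\mathbf{V}\|_F\le\|\mathbf{U}\|\|\mathbf{V}\|_F\le1$ on it. Since $N\le2(N-r)$, its dimension is

$$n=4Nr\le8r(N-r)=8d.$$

Let $\mathbf{P},\mathbf{Q}\in\mathcal{P}_{N,s}$ be distinct, and put $\mathbf{Z}=(\mathbf{P}-\mathbf{Q})/\|\mathbf{P}-\mathbf{Q}\|_F$. The two sides of the identity

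$$\mathbf{P}-\mathbf{Q}=(\mathbf{I}-\mathbf{Q})-(\mathbf{I}-\mathbf{P})$$

show that $\operatorname{rank}\mathbf{Z}\le\min\{2s,2(N-s)\}=k$. Choose $\mathbf{U}$ with $k$ orthonormal columns whose span contains the columns of $\mathbf{Z}$, and set $\mathbf{V}=\mathbf{U}^{\mathsf T}\mathbf{Z}$. Then

$$\mathbf{Z}=\mathbf{U}\mathbf{V}\quad\text{with}\quad(\mathbf{U},\mathbf{V})\in K. \tag{6}$$

### B. Averaging over the body

Let $\mu$ be the uniform probability measure on $K$. For each realization of $\mathcal{A}$, the function

$$p_{\mathcal{A}}(\mathbf{U},\mathbf{V})=\|\mathcal{A}(\mathbf{U}\mathbf{V})\|_2^2-\|\mathbf{U}\mathbf{V}\|_F^2$$

is a polynomial of degree at most four in the entries of $(\mathbf{U},\mathbf{V})$. It is jointly continuous in $(\mathcal{A},\mathbf{U},\mathbf{V})$.

Suppose that (2) fails. Then some $\mathbf{Z}$ as above has $\|\mathcal{A}(\mathbf{Z})\|_2\notin[1-\epsilon,1+\epsilon]$. By (6) and $\epsilon\le1/2$,

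$$\max_K|p_{\mathcal{A}}|\ge\left|\|\mathcal{A}(\mathbf{Z})\|_2^2-1\right|>2\epsilon-\epsilon^2\ge\frac{3\epsilon}{2}.$$

Lemma 2 now gives $\mu\{|p_{\mathcal{A}}|>\epsilon\}\ge(3L)^{-n}$ for this realization. Taking expectations, and using Fubini's theorem and then Lemma 1, we obtain

$$(3L)^{-n}\,\mathbb{P}\{(2)\text{ fails}\}\le\mathbb{E}\,\mu\{|p_{\mathcal{A}}|>\epsilon\}=\int_K\mathbb{P}\{|p_{\mathcal{A}}(x)|>\epsilon\}\,\mathrm{d}\mu(x)\le2e^{-M\epsilon^2/6}.$$

Since $n\le8d$, this proves (a).

### C. The number of measurements

For $c_0=L^2$ and $\epsilon<1/3$ we have $c_0/\epsilon^2>(3L)^2$. Condition (5) therefore gives

$$\frac{M\epsilon^2}{6}=\frac{M\epsilon^2}{9}+\frac{M\epsilon^2}{18}\ge4d\log\frac{c_0}{\epsilon^2}+\log\frac8\rho\ge8d\log(3L)+\log\frac8\rho.$$

By (4), property (2) fails with probability at most $\rho/4<\rho$. This proves (b). □

## References

[1] X. Shen and Y. Gu. Subspace projection matrix recovery from incomplete information. Manuscript.

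[2] B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3):471–501, 2010.

[3] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4):2342–2359, 2011. Numbering as in arXiv:1001.0339.

[4] R. G. Baraniuk and M. B. Wakin. Random projections of smooth manifolds. *Foundations of Computational Mathematics*, 9(1):51–77, 2009.

[5] A. Eftekhari and M. B. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. arXiv:1306.4748, 2013.

[6] X. Shen and Y. Gu. Restricted isometry property of subspace projection matrix under random compression. *IEEE Signal Processing Letters*, 22(9):1326–1330, 2015.

[7] S. J. Szarek. Metric entropy of homogeneous spaces. In *Quantum Probability*, Banach Center Publications 43, pages 395–410, 1998.

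[8] R. Delogne and L. Jacques. Random features for Grassmannian kernel approximation with bounded rank-one projections. arXiv:2608.04227, 2026.

[9] M. A. Davenport and J. Romberg. An overview of low-rank matrix recovery from incomplete observations. arXiv:1601.06422, 2016.

[10] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb{R}^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, pages 84–106. Springer, 1988.

[11] Y. Zhang and J. Kileel. Norming sets for tensor and polynomial sketching. arXiv:2506.05174, 2025.

[12] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7(2):345–356, 1973.

[13] Z. Ditzian and A. Prymak. On Nikol'skii inequalities for domains in $\mathbb{R}^d$. arXiv:1409.5397, 2014.

[14] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
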